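# Counting the functionals needed to identify a mean with incomplete auxiliary variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathur et al. (2026) showed that one functional, marginalization over incomplete auxiliaries (MIA), identifies a mean under many mechanisms of missingness not at random. We ask how many functionals are needed to cover all mechanisms in a class. We work with a binary outcome, finite state spaces, positive distributions and directed acyclic graphs (DAGs).

For $k\ge2$ incomplete auxiliaries, we construct $2^{\lfloor k^2/4\rfloor}$ DAGs without unmeasured variables, each of which identifies the mean by an extension of MIA. Assign any number in $(0,1)$ to each DAG. Then one observed-data distribution is generated by all of the DAGs, each with its assigned mean. This construction uses heavy missingness and auxiliaries with exponentially many levels. Even with binary auxiliaries, no functional is correct for two of the DAGs.

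The count is exact when the missingness indicators form two consecutive blocks of balanced size. Among DAGs whose indicators follow a known partial order and satisfy an inverse-weighting condition, it is the largest possible up to a factor $O(k)$.

Two further constructions use unmeasured variables. Exponentially many functionals can be needed even if all ancestral relations are known and some subset of auxiliaries satisfies the MIA conditions. Also, $(1-o(1))2^{\lfloor k^2/4\rfloor}$ functionals can be needed even after an arbitrary null set of parameter values is excluded from each DAG.

## 1. Introduction

An analyst who estimates a mean from incomplete data must choose an identifying functional, usually without knowing the missingness mechanism. When mechanisms are described by DAGs [1], there are two familiar settings in which one choice is enough. If the auxiliary variables are complete and nothing is unmeasured, adjusting for all auxiliaries is correct under every DAG that identifies the mean. If the DAG identifies the *full law*, meaning the joint distribution of the variables and their missingness indicators, then one functional again works for every such DAG [2].

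Mathur et al. [3] study incomplete auxiliaries, for which neither guarantee need apply. They introduce the MIA functional and give conditions under which it *dominates* the functional that assumes missingness at random (MAR). That is, MIA is correct on a strictly larger set of distributions with missingness not at random (MNAR). They note that the single-functional result of [2] does not apply when only the estimand is identified. They also suggest that choosing among candidate auxiliaries requires detailed knowledge of the mechanism.

These observations raise a quantitative question. If MIA can be improved in its turn, do the improvements end in a best functional, or at least in a short list?

We show that they do not, and we count the functionals required. With $k$ incomplete auxiliaries there are $2^{\lfloor k^2/4\rfloor}$ extensions of MIA, no two of which can be merged. Their DAGs can all fit the same observed-data distribution exactly while identifying arbitrarily prescribed means. We prove matching upper bounds for two classes of DAGs. Allowing unmeasured variables, we then show that the problem persists within the MIA conditions themselves, and that excluding knife-edge distributions does not remove it.

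Section 2 defines the quantities to be bounded, and Section 3 introduces the main class of graphs. Section 4 states the results. Section 5 discusses their implications, earlier work and limitations. The Supplement contains the proofs.

## 2. Preliminaries

### 2.1 Notation

We follow the notation of [3]. The outcome $Y\in\{0,1\}$ is incomplete, and $W=\{W_1,\dots,W_k\}$ is the set of auxiliaries. An incomplete variable $L$ has an indicator $R_L$, equal to 1 when $L$ is recorded. The indicators of a set $W'$ are $R(W')$, the set of all indicators is $R$, and $M=1$ denotes a complete case. The *observed-data distribution* is the law of $R$ and the recorded values.

Our estimand is $E[Y]$. The lower bounds transfer to $E[Y\mid X]$ by adding an isolated complete predictor $X$.

For $W'\subseteq W$, the MIA functional is
$$\mu_{\mathrm{MIA}}(W')=\sum_{w'}E[Y\mid w',R_Y=1,R(W')=1]\;p(w'\mid R(W')=1).$$
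It equals $E[Y]$ under conditions (C1-MIA) and (C2-MIA) of [3]. These follow, respectively, from
$$Y\perp (R_Y,R(W'))\mid W'\qquad\text{and}\qquad W'\perp R(W'). \tag{1}$$

### 2.2 Assumptions on the data-generating model

A *graph* is a DAG on $Y$, $W$, $R$ and possibly some unmeasured variables, in which indicators have only indicators as children.

**Assumption 1.** All state spaces are finite, and $p(y,w,r)>0$ for every $(y,w,r)$.

This implies the positivity assumption of [3]. Let $\mathcal P(G)$ be the set of distributions that satisfy Assumption 1 and factorize according to $G$. The state spaces of auxiliary and unmeasured variables are arbitrary unless specified.

A *functional* is any real-valued map on observed-data distributions. In particular, it may begin by testing or selecting graphs. It is *correct for $G$* if it equals $E[Y]$ throughout $\mathcal P(G)$. A graph is *identifying* if some functional is correct for it.

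### 2.3 Covering numbers and variation independence

**Definition 1 (Covering number).** For a family $\mathcal G$ of identifying graphs, $N(\mathcal G)$ is the least size of a set of functionals that contains a correct functional for each $G\in\mathcal G$.

Suppose an expert knows the graph but has not seen the data, while the analyst knows only $\mathcal G$ and the observed-data distribution. In the worst case, the expert must supply $\lceil\log_2N(\mathcal G)\rceil$ bits.

**Definition 2 (Variation independence).** A finite family $\mathcal G$ of identifying graphs is *variation independent* if, for every $\theta\in(0,1)^{\mathcal G}$, there are distributions $p_G\in\mathcal P(G)$ that share one observed-data distribution and satisfy $E_{p_G}[Y]=\theta_G$ for every $G$.

**Proposition 1.** Let $\mathcal G$ be variation independent.

(a) Every functional has worst-case absolute error at least $1/2$ on $\mathcal P(G)$, for all but at most one $G\in\mathcal G$. Hence $N(\mathcal G)=|\mathcal G|$.

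(b) Suppose a list of functionals contains, for each distribution in $\bigcup_G\mathcal P(G)$, some member that equals $E[Y]$. Then the list has at least $|\mathcal G|$ members.

An error of $1/2$ is attained by ignoring the data and reporting $1/2$.

## 3. Ordered graphs

Our main class retains the first condition in (1) and relaxes the second.

**Definition 3 (Ordered graph).** Let $\prec$ be a strict partial order on $\{1,\dots,k\}$. An *ordered graph* for $\prec$ has only incomplete auxiliaries, no unmeasured variables, and the following edges:

- The variables $W_1,\dots,W_k,Y$ form a complete DAG in that order.
- The parents of $R_Y$ are $W\cup R(W)$.
- The parents of $R_{W_i}$ are $\{R_{W_l}:l\prec i\}$ and $\{W_j:j\in P_i\}$, for some set $P_i$.

We regard $\prec$ as known and the sets $P_i$ as unknown. Every ordered graph satisfies (C1-MIA), and its pattern of incomplete variables falls under both domination cases of [3].

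A *two-block graph* is an ordered graph in which $W$ consists of $A_1,\dots,A_m$ followed by $B_1,\dots,B_n$, every $A_i$ precedes every $B_j$, and there are no other comparisons. A questionnaire with two pages is an example: skipping items on the first page may affect response on the second.

For a matrix $s\in\{0,1\}^{m\times n}$, let $G_s$ be the two-block graph whose edges from $W$ to $R(W)$ are exactly
$$B_j\to R_{A_i}\ \text{ if } s_{ij}=1,\qquad A_i\to R_{B_j}\ \text{ if } s_{ij}=0. \tag{2}$$

For general orders, we use a condition that lets the response probabilities be recovered by successive inverse weighting. Say that $i$ *needs* $j$ if $j\in P_i$.

**Definition 4 (Weightable graph).** An ordered graph is *weightable* if there is no sequence $i_0,i_1,\dots,i_t,i_0$, with $t\ge0$, in which each index needs the next and $i_0\prec i_1,\dots,i_t$.

Every $G_s$ is weightable.

## 4. Main results

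### 4.1 One observed-data distribution with arbitrary identified means

**Theorem 1.** Let $m,n\ge1$.

(a) Each $G_s$ has a correct functional $\mu_s$ that equals $\mu_{\mathrm{MIA}}(W)$ whenever $W\perp R(W)$.

(b) The $2^{mn}$ graphs $G_s$ are variation independent. It suffices to give each $A_i$ $2^n$ levels and each $B_j$ $2^m$ levels.

(c) With binary auxiliaries, any two distinct graphs $G_s$ and $G_{s'}$ are variation independent.

Balanced blocks give $mn=\lfloor k^2/4\rfloor$. Each $\mu_s$ is correct wherever (1) holds with $W'=W$, and also on $\mathcal P(G_s)$. No functional dominates both $\mu_s$ and $\mu_{s'}$ over a class containing both models.

For example, take $m=n=1$ and $\delta=0.1$ in the proof. Then $A_1$ is recorded for 10% of individuals. The event $B_1=1$ occurs in 18% of those with both auxiliaries recorded, and in 82% of those with only $B_1$ recorded. The graph with $s=1$ attributes this difference to $B_1\to R_{A_1}$ and gives $p(B_1=1)=0.756$. The graph with $s=0$ attributes it to selection on the unrecorded $A_1$ and gives $0.18$. Both fit exactly.

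The general construction places one such ambiguity on every pair $(i,j)$. Under $G_s$, the variables $B_1,\dots,B_n$ then equal the columns of $s$ with high probability. A suitable outcome regression converts this into any prescribed function of $s$.

**Corollary 1.** (a) For each $\epsilon\in(0,1/2)$, there is an observed-data distribution generated by every $G_s$ at which changing any one entry of $s$ switches the identified mean between $\epsilon$ and $1-\epsilon$.

(b) There is a variation independent family of $2^{m(n-1)}$ graphs $G_s$ with identical ancestral relations.

Thus knowing the observed-data distribution and all but one of the $mn$ choices in (2) can leave the mean almost entirely undetermined.

### 4.2 Matching upper bounds

Let $N_\prec$ be the covering number of the weightable graphs for $\prec$.

**Theorem 2.** Let $k\ge2$. The following hold both for arbitrary finite auxiliaries and for binary auxiliaries.

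(a) A two-block graph is identifying if and only if it has no edge $W_l\to R_{W_l}$ and no pair of edges $A_i\to R_{B_j}$, $B_j\to R_{A_i}$. The identifying two-block graphs have covering number exactly $2^{mn}$.

(b) If $\prec$ is empty, then $N_\prec=1$. If $\prec$ is a total order, then $N_\prec=k!$.

(c) For an absolute constant $c$,
$$2^{\lfloor k^2/4\rfloor}\ \le\ \max_\prec N_\prec\ \le\ c\,k\,2^{k^2/4}.$$

Among weightable graphs, the worst order therefore costs $k^2/4+O(\log k)$ bits. Two blocks are nearly the worst case, whereas a total order costs only about $k\log_2k$ bits.

The upper bound in (c) holds because a correct functional can be written using only $\prec$ and one partial order contained in it. The exponent $k^2/4$ is then the one that governs the enumeration of partial orders [4,5].

### 4.3 Choosing auxiliaries from ancestral relations

One might hope that little knowledge is needed if MIA itself is known to work for some subset of the auxiliaries. This is true for complete auxiliaries. If any subset d-separates $Y$ from $R_Y$, so does the set of auxiliaries that are ancestors of $Y$ or $R_Y$ [6]. This is the analogue of the disjunctive cause criterion for confounders [7]. No such rule exists in general for incomplete auxiliaries.

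**Theorem 3.** For each $m\ge1$, there are $2^m$ graphs with $m$ incomplete auxiliaries, $m$ complete auxiliaries and some unmeasured variables, such that:

(a) all have the same nodes and the same ancestral relations;

(b) each has a subset $W'$ that satisfies (1) throughout its model;

(c) the family is variation independent.

By Proposition 1, the obstruction applies to every procedure that uses only the ancestral relations and the observed-data distribution, including procedures unrelated to MIA.

### 4.4 Excluding knife-edge cases

The domination results of [3] exclude knife-edge distributions. We now allow each graph to exclude any null set of parameter values, such as the unfaithful ones [8].

Let $B_1,\dots,B_n$ be incomplete auxiliaries and $C_1,\dots,C_m$ complete auxiliaries. For $s\in\{0,1\}^{m\times n}$, define a graph $H_s$ with the following edges:

- Each $B_j$ has no parents, and is a parent of $Y$ and of every $C_i$.
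- The parents of $R_Y$ are $W\cup R(W)$.
- An unmeasured $U_C$ is a parent of every $C_i$, and an unmeasured $U_R$ is a parent of every $R_{B_j}$.
- An unmeasured $U_j$ is a parent of $R_{B_j}$.
- If $s_{ij}=1$, then $C_i\to R_{B_j}$. If $s_{ij}=0$, then $U_j\to C_i$.

Each entry of $s$ thus says whether a complete auxiliary causes an indicator or is confounded with it. Write $S_j=\{i:s_{ij}=1\}$. Under $H_s$, the $B_j$ are independent, $Y\perp(C,R)\mid B$, and $B_j\perp R_{B_j}\mid C_{S_j}$. Therefore
$$E[Y]=\sum_bE[Y\mid b,M=1]\prod_{j=1}^n\sum_{c_{S_j}}p(b_j\mid c_{S_j},R_{B_j}=1)\,p(c_{S_j}). \tag{3}$$

Let $\mathcal O$ be the manifold of positive observed-data distributions satisfying $Y\perp C\mid B,M=1$. It contains the observed-data distributions of every $H_s$. Let $\mathcal S$ be the set of matrices with pairwise distinct columns.

**Theorem 4.** Suppose $n\le2^m$, and give the unmeasured variables sufficiently large finite state spaces, depending only on $m$ and $n$. For each $s\in\mathcal S$, let $\mathcal E_s$ be any Lebesgue-null set of conditional probability tables for $H_s$. In each case below, there is a nonempty open set $\mathcal V\subseteq\mathcal O$, almost every member of which is generated by every $H_s$, $s\in\mathcal S$, using tables outside $\mathcal E_s$.

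(a) Each $B_j$ has $2^m$ levels and each $C_i$ has $2^n$ levels. For any $\theta\in(0,1)^{\mathcal S}$ and $\epsilon>0$, we can choose $\mathcal V$ so that the mean under each $H_s$ is within $\epsilon$ of $\theta_s$.

(b) All measured variables are binary. The $|\mathcal S|$ means are then pairwise distinct almost everywhere in $\mathcal V$.

A list of functionals that contains the correct value outside the null sets must therefore have at least
$$|\mathcal S|\ \ge\ 2^{mn}\Big(1-\tbinom n2 2^{-m}\Big)$$
members. For $m=\lceil k/2\rceil$ and $n=\lfloor k/2\rfloor$, this is $(1-o(1))2^{\lfloor k^2/4\rfloor}$.

## 5. Discussion

### 5.1 Summary and implications for analyzing MNAR data

MIA can be extended beyond (C2-MIA), but its extensions conflict with one another. Selecting a correct one can require a number of bits proportional to the size of the graph's adjacency matrix. Believing that the true graph identifies the mean may add almost nothing to the data.

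Variation independence also limits what a sensitivity analysis across graphs can establish. In our families, every graph but one can give the same answer while the remaining graph fits equally well and gives any other answer. Agreement between analyses needs substantive support before it can be read as evidence of correctness.

### 5.2 Connections to previous literature

It is well known that different missingness models can fit the same data. Every MNAR model has a MAR counterpart with equal fit [9]. Permutation models [10] and block-conditional models [11] supply one identified model for each of the $k!$ orderings. These are the largest explicit families of competing DAG-based functionals that we know of. Pattern graphs [12] supply more models, but their nodes are missingness patterns, so their descriptions can have exponential length.

For $m=n=1$, the union of our two graphs contains the criss-cross structure, which Nabi and Bhattacharya [13] showed prevents identification of the joint distribution. Karvanen [14] develops tools for extending such counterexamples. Ghassami [15] proves that no common functional serves a confounder model and a mediator model, and Tikka [16] studies when a functional remains valid in a second graph. To our knowledge, the covering numbers and the variation independence proved here are new.

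Our identification arguments use established weighting and odds techniques [2,17,18], and we do not claim that the identifiability of any one graph is new. Lemma S3 is an extreme form of Simpson's paradox; Pearl [19] gives a related construction with repeated reversals. The perturbations in Lemma S5 adapt the approach of Evans [20] to latent-variable models.

### 5.3 Limitations

These are worst-case results. Means $\epsilon$ and $1-\epsilon$ can fit the same data only if $p(R_Y=0)\ge1-2\epsilon$, so the most extreme examples necessarily have heavy missingness.

The constant $1/4$ is shown to be sharp only for two-block graphs and for weightable graphs with a known order. For all identifying ordered graphs with a known order, we have only the upper bound $2^{k^2}$ obtained by counting graphs.

The distributions in Theorems 1 and 3 are not generic. Theorem 4 removes that restriction, but its graphs have unmeasured variables and differ in their ancestral relations. We do not know whether one family has all of these properties at once.

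## References

1. Mohan K, Pearl J, Tian J. Graphical models for inference with missing data. *NeurIPS*, 2013.
2. Nabi R, Bhattacharya R, Shpitser I. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.
3. Mathur MB, Seaman S, Zhang W, McGrath S, Shpitser I. Estimating conditional means under missingness-not-at-random with incomplete auxiliary variables. arXiv:2611.26891, 2026.
4. Kleitman DJ, Rothschild BL. Asymptotic enumeration of partial orders on a finite set. *Trans. Amer. Math. Soc.* 205, 1975.
5. Brightwell G, Prömel HJ, Steger A. The average number of linear extensions of a partial order. *J. Combin. Theory Ser. A* 73, 1996.
6. Tian J, Paz A, Pearl J. Finding minimal d-separators. UCLA Technical Report R-254, 1998.
7. VanderWeele TJ, Shpitser I. A new criterion for confounder selection. *Biometrics* 67, 2011.
8. Meek C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
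9. Molenberghs G, Beunckens C, Sotto C, Kenward MG. Every missingness not at random model has a missingness at random counterpart with equal fit. *J. R. Stat. Soc. B* 70, 2008.
10. Robins JM. Non-response models for the analysis of non-monotone non-ignorable missing data. *Stat. Med.* 16, 1997.
11. Zhou Y, Little RJA, Kalbfleisch JD. Block-conditional missing at random models for missing data. *Statist. Sci.* 25, 2010.
12. Chen YC. Pattern graphs: a graphical approach to nonmonotone missing data. *Ann. Statist.* 50, 2022.
13. Nabi R, Bhattacharya R. On testability and goodness of fit tests in missing data models. *UAI*, 2023.
14. Karvanen J. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.
15. Ghassami A. Model-robust direct effect under confounder-mediator ambiguity. arXiv:2604.08978, 2026.
16. Tikka S. Validating identifying functionals across causal diagrams. arXiv:2612.07232, 2026.
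17. Bhattacharya R, Nabi R, Shpitser I, Robins JM. Identification in missing data models represented by directed acyclic graphs. *UAI*, 2019.
18. Guo A, Nabi R. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.
19. Pearl J. Comment: understanding Simpson's paradox. *Amer. Statist.* 68, 2014.
20. Evans RJ. Margins of discrete Bayesian networks. *Ann. Statist.* 46, 2018.

---

# Supplement

## S1. Theoretical preliminaries

**Proof of Proposition 1.** For (a), suppose a functional has worst-case error at most $e<1/2$ on two graphs. Assign them means $\epsilon$ and $1-\epsilon$. At the common observed-data distribution, $1-2\epsilon\le2e$, which fails for small $\epsilon$. For (b), take the $\theta_G$ pairwise distinct. ∎

**Lemma S1 (Interpolation).** Let $0<\epsilon\le1/2$. Let $Q$ be a stochastic matrix whose diagonal entries exceed $1-\epsilon$, and let $\theta$ have entries in $[\epsilon,1-\epsilon]$. Then $Qg=\theta$ for some $g$ with entries in $(0,1)$.

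*Proof.* Put $\eta=\max_s(1-Q_{ss})<\epsilon$. Then $\|Q-I\|_\infty=2\eta<1$, so $\|Q^{-1}\|_\infty\le(1-2\eta)^{-1}$. Since $Q$ fixes constant vectors, $g=Q^{-1}\theta$ satisfies
$$\|g-\tfrac12\|_\infty\le\frac{1/2-\epsilon}{1-2\eta}<\frac12.\qquad∎$$

**Lemma S2 (Attaching an outcome).** Suppose finitely many positive laws $p_s(w,r)$ of $(W,R(W))$ share an observed-data distribution, and let $0<g(w)<1$. These laws extend to positive laws that also share an observed-data distribution, in which $Y\sim\mathrm{Bern}(g(W))$ given $(W,R(W))$ and $R_Y$ depends only on $(W,R(W))$.

*Proof.* Choose $0<\eta<\min_{s,w,r}p_s(w,r)$, and set $p_s(R_Y=1\mid y,w,r)=\eta/p_s(w,r)$. Then $p_s(y,w,r,R_Y=1)=\eta\,p(y\mid w)$ does not depend on $s$. Also $p_s(w,r,R_Y=0)=p_s(w,r)-\eta$, whose sum over the unrecorded auxiliaries does not depend on $s$. ∎

**Lemma S3 (Two explanations of one table).** For $0<\delta<1/2$, there are positive laws $h_0,h_1$ of binary variables $(T,Z,D)$ such that:

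(i) they agree on the margin of $(Z,D)$ and on the event $D=1$, which has probability $\delta$;

(ii) $T\perp D\mid Z$ under $h_1$, and $T\perp D$ under $h_0$;

(iii) $h_s(T\ne s)=2\delta(1-\delta)$ for $s=0,1$.

*Proof.* Under $h_1$, let $Z\sim\mathrm{Bern}(\delta)$. Given $Z$, let $T=1-Z$ with probability $1-\delta$. Independently, let $D=1$ with probability $1-\delta$ if $Z=1$, and with probability $\delta^2/(1-\delta)$ if $Z=0$. Then $h_1(D=1)=\delta$ and $h_1(Z=1\mid D=1)=1-\delta$. Consequently,
$$h_1(T=0)=h_1(T=1\mid D=1)=2\delta(1-\delta).$$

Under $h_0$, keep the law of $(Z,D)$. Draw $T$ from $h_1(t\mid z)$ if $D=1$, and from $h_1(t\mid D=1)$ if $D=0$. For either value of $D$, the conditional law of $T$ is $h_1(t\mid D=1)$. ∎

## S2. Proofs of theoretical results

### S2.1 Theorem 1: Arbitrary identified means

**Step 1: Identification.** We treat the larger graph $\bar G_s$, obtained from $G_s$ by adding all edges $A_{i'}\to R_{A_i}$ with $i'\ne i$ and all edges $B_{j'}\to R_{B_j}$ with $j'\ne j$.

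Let $T_i=\{j:s_{ij}=1\}$, and let $e_i$ be the value of $R_A=(R_{A_1},\dots,R_{A_m})$ in which only $A_i$ is missing. A negative subscript omits the indicated coordinates. Define the observed-data quantities
$$\begin{aligned}
\pi_j(w)&=p(R_{B_j}=1\mid a,b_{-j},R_A=1,R_{B_{-j}}=1),\\
\pi_{ij}(w)&=p(R_{B_j}=1\mid a_{-i},b_{-j},R_A=e_i,R_{B_{-j}}=1),\qquad j\in T_i,\\
f(w)&=p(w,R(W)=1)\Big/\prod_j\pi_j(w),\\
o_i(w)&=\frac{p(a_{-i},b_{T_i},R_A=e_i,R_{B_{T_i}}=1)}{\sum_{a_i,\,b_{-T_i}}f(w)\prod_{j\in T_i}\pi_{ij}(w)}.
\end{aligned}$$

Under $\bar G_s$, the $R_{B_j}$ are independent given $(W,R_A)$. The variable $B_j$ is not a parent of $R_{B_j}$, and neither is $A_i$ when $j\in T_i$. Hence $\pi_j$ and $\pi_{ij}$ are the true response probabilities at $R_A=1$ and $R_A=e_i$, respectively. It follows that $f(w)=p(w,R_A=1)$.

The $R_{A_i}$ are independent given $W$. Thus $p(w,R_A=e_i)$ equals $f(w)$ times the conditional odds that $A_i$ is missing. These odds depend only on $(a_{-i},b_{T_i})$, so they equal $o_i(w)$. Therefore
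$$p(w)=f(w)\prod_i\big(1+o_i(w)\big).$$

Define $\mu_s$ as the average of $E[Y\mid w,M=1]$ with weights proportional to the right side. It is correct for $\bar G_s$, and hence for $G_s$. If $W\perp R(W)$, then $\pi_j$, $\pi_{ij}$ and $o_i$ are constant, so $\mu_s=\mu_{\mathrm{MIA}}(W)$. This proves (a).

**Step 2: Construction.** Fix $0<\delta<1/2$. Let $\phi(a,b)$ be the law of two bits in which $a\sim\mathrm{Bern}(\delta)$ and $b=a$ with conditional probability $1-\delta$. Write $\phi_A,\phi_B$ for its margins. Define
$$\lambda(1)=\frac{1-\delta}{\delta},\qquad\lambda(0)=\frac{\delta}{1-\delta},\qquad\tau(b)=\sum_a\phi(a\mid b)\lambda(a).$$
Then
$$\sum_a\phi(a,b)\lambda(a)=\phi_B(b)\tau(b),\qquad\sum_b\phi_B(b)\tau(b)=1. \tag{S1}$$
Moreover, $\phi_B(1)=\phi_B(0)\tau(0)=2\delta(1-\delta)$.

Let $A_i=(A_{i1},\dots,A_{in})$ be the rows of a binary matrix $A$. Let $B_j=(B_{1j},\dots,B_{mj})$ be the columns of a binary matrix $B$. Writing $r_i$ for the value of $R_{A_i}$, set
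$$p_s(a,b,r_A)=\prod_i\Big\{\delta^{r_i}(1-\delta)^{1-r_i}\prod_j\phi(a_{ij},b_{ij})\,\tau(b_{ij})^{s_{ij}(1-r_i)}\Big\}.$$
This is a positive probability law by (S1). Given $W$, the $R_{A_i}$ are independent, and the odds that $A_i$ is missing are
$$\frac{1-\delta}{\delta}\prod_{j:\,s_{ij}=1}\tau(b_{ij}).$$

Given $(W,R_A)$, draw the $R_{B_j}$ independently with
$$p_s(R_{B_j}=1\mid w,r_A)=\delta^m\prod_{i:\,r_i=0,\ s_{ij}=0}\lambda(a_{ij}).$$
These probabilities lie in $(0,1)$ because $\lambda<1/\delta$. Every indicator depends only on its parents in $G_s$, and $G_s$ does not restrict the law of $W$.

**Step 3: Equality of the observed-data distributions.** Fix $r_A$ and $J\subseteq\{1,\dots,n\}$. Consider the joint probability of the recorded rows of $A$, the columns $B_J$, and the event $\{R_A=r_A,\ R_{B_J}=1\}$. It is $\delta^{m|J|}\prod_i\delta^{r_i}(1-\delta)^{1-r_i}$ times one factor for each pair $(i,j)$. After summing out the other coordinates, (S1) gives the following factors for either value of $s_{ij}$:

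| | $j\in J$ | $j\notin J$ |
|---|---|---|
| $r_i=1$ | $\phi(a_{ij},b_{ij})$ | $\phi_A(a_{ij})$ |
| $r_i=0$ | $\phi_B(b_{ij})\tau(b_{ij})$ | $1$ |

These probabilities determine the observed-data distribution of the auxiliaries, by inclusion–exclusion over $J$. That distribution is therefore the same for every $s$.

**Step 4: Prescribing the means.** Given $R_{A_i}=0$, the bit $B_{ij}$ differs from $s_{ij}$ with probability at most $2\delta$. Hence
$$p_s(B\ne s)\le m\delta+2mn\delta.$$
Given $\theta$, take $\delta$ small enough that Lemma S1 applies to $Q_{st}=p_s(B=t)$. It supplies $g(b)\in(0,1)$ with $E_{p_s}[g(B)]=\theta_s$ for every $s$. Lemma S2 completes the proof of (b).

**Step 5: Binary auxiliaries.** Consider two ordered graphs for the same order, and indices $i\prec j$. Suppose one graph contains $W_i\to R_{W_j}$ and the other contains $W_j\to R_{W_i}$. Apply Steps 2–4 with $m=n=1$ to $(W_i,W_j)$, and let all other auxiliaries and their indicators be independent fair coins. This gives any two prescribed means with a common observed-data distribution, using only binary variables. Distinct graphs $G_s$ and $G_{s'}$ have such a pair, which proves (c). ∎

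**Proof of Corollary 1.** For (a), let $\theta_s$ be $\epsilon$ or $1-\epsilon$ according to the parity of $\sum_{i,j}s_{ij}$.

For (b), fix $s_{in}=1$ for all $i$. Then $B_n$ is a descendant of every other auxiliary and a parent of every $R_{A_i}$. Every auxiliary is therefore an ancestor of every indicator. The remaining ancestral relations do not depend on $s$. ∎

### S2.2 Theorem 2: Covering numbers of ordered graphs

**Step 1: Two-block graphs.** Suppose that $W_l\to R_{W_l}$ is present. Let $W_l$ be $\mathrm{Bern}(1/3)$ in one law and $\mathrm{Bern}(2/3)$ in another. In both, set $p(R_{W_l}=1\mid w_l)=1/(4p(w_l))$, and let the other auxiliaries and their indicators be independent fair coins. The observed-data distributions agree. Lemma S2, with $g$ a nonconstant function of $w_l$, shows that the mean is not identified.

If both $A_i\to R_{B_j}$ and $B_j\to R_{A_i}$ are present, the model contains both laws from Step 5 above. Again the mean is not identified.

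Every other two-block graph is a subgraph of some $\bar G_s$, so $\mu_s$ is correct for it. This gives the upper bound $2^{mn}$. Theorem 1(c) gives the lower bound, proving (a).

**Step 2: A partial order attached to a weightable graph.** Write $R_i=R_{W_i}$, and let $\pi_i$ be its response probability given its parents. Let $F_i$ consist of the endpoints $i_t$ of sequences $i,i_1,\dots,i_t$, with $t\ge1$, in which each index needs the next and $i\prec i_1,\dots,i_t$.

If $j\in F_i$, concatenation gives $F_j\subseteq F_i$. Thus $F=\{(i,j):j\in F_i\}$ is a strict partial order contained in $\prec$. Put
$$K_i=F_i\cup\{l:l\ne i,\ i\not\prec l\}.$$
Call a set $K$ *adequate for $i$* if $F_i\subseteq K\subseteq K_i$ and $P_l\subseteq K$ for every $l\in F_i\cup\{i\}$.

The set $K_i$ is adequate for $i$. Indeed, suppose $l\in F_i\cup\{i\}$ needs $j$. Weightability gives $j\ne i$, and if $i\prec j$, then $j\in F_i$.

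If $K$ is adequate for $i$ and $j\in F_i$, then $K\cap K_j$ is adequate for $j$. This follows from $F_j\cup\{j\}\subseteq F_i$ and the adequacy of $K_j$.

**Step 3: A functional that depends only on $\prec$ and $F$.** Working downward from the maximal elements of $\prec$, define
$$\omega_{i,K}=\frac{1\{R_K=1\}}{\prod_{j\in F_i}\tilde\pi_{j,K\cap K_j}(W_{K\cap K_j},R_{\prec j})},$$
$$\tilde\pi_{i,K}(w_K,r_{\prec i})=\frac{E[\omega_{i,K}\,R_i\,1\{W_K=w_K,R_{\prec i}=r_{\prec i}\}]}{E[\omega_{i,K}\,1\{W_K=w_K,R_{\prec i}=r_{\prec i}\}]}.$$
Here $\omega_{i,K}=0$ unless $R_K=1$, and $r_{\prec i}$ ranges over values whose coordinates in $K$ equal 1. These quantities use only the observed-data distribution, $\prec$, $F$ and $K$.

We claim that $\tilde\pi_{i,K}=\pi_i$ on its domain whenever $K$ is adequate for $i$. By induction and Step 2, the weight cancels the factors of the indicators $R_j$, $j\in F_i$, in the DAG factorization. The other indicators above $i$ lie outside $K$. Summing them out from the top removes their factors as well.

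In the remaining product, $r_i$ occurs only in the factor for $R_i$. Since $P_i\subseteq K$, the arguments of that factor are fixed by $(w_K,r_{\prec i})$. The ratio is therefore $\pi_i$, as claimed.

It follows that
$$E[Y]=\sum_wE[Y\mid w,M=1]\,\frac{p(w,R(W)=1)}{\prod_i\tilde\pi_{i,K_i}(w_{K_i},1)}.$$
This one functional is correct for all weightable graphs with the given $\prec$ and $F$.

**Step 4: Counting.** Fix a linear extension of $\prec$. Every $F$ is a suborder of it. Brightwell, Prömel and Steger [5] prove that the number of partial orders contained in a fixed linear order on $k$ elements is $\Theta(k2^{k^2/4})$. This gives the upper bound in (c). The graphs $G_s$ with balanced blocks give the lower bound.

If $\prec$ is empty, so is $F$, and $N_\prec=1$.

If $\prec$ is total, every cycle has a least element. A graph is then weightable exactly when its relation "needs" is acyclic. Such a relation extends to one of the $k!$ transitive tournaments, each of which defines a weightable graph. Hence $N_\prec\le k!$. Any two of these tournaments orient some pair differently, so Step 5 of Section S2.1 shows that they require different functionals. This proves (b). ∎

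### S2.3 Theorem 3: Identical ancestral relations

**Step 1: The graphs.** For each $i\le m$, take an incomplete $A_i$, a complete $C_i$, and unmeasured $T_i,U_i,U_i'$. Every graph has the edges
$$Y\leftarrow T_i\to A_i\to C_i\to R_Y,\qquad C_i\leftarrow U_i\to R_{A_i}\leftarrow U_i'\to R_Y.$$
For $s\in\{0,1\}^m$, add $A_i\to R_Y$ if $s_i=1$, and add $T_i\to C_i$ if $s_i=0$. Each added edge shortcuts an existing directed path, which proves (a).

Let $W'=\{A_i:s_i=1\}\cup\{C_i:s_i=0\}$. The sets $W'$ and $R(W')$ have no common ancestor, so they are independent.

Sum out the indicators $R_{A_i}$ with $s_i=0$, and fix the value of $W'$. Consider the set consisting of $Y$, all $T_i$, and those $A_i,U_i$ with $s_i=0$. The unfixed arguments of each remaining factor lie entirely inside this set or entirely outside it. Since $R_Y$ and $R(W')$ lie outside, $Y\perp(R_Y,R(W'))\mid W'$. This proves (b).

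**Step 2: The distributions.** Take an integer $q\ge3$, and use Lemma S3 with $\delta=1/q$. Let $U_i,U_i'$ be independent and uniform on $\mathbb Z_q$. Construct the following independently across $i$.

- If $s_i=1$, draw $(T_i,A_i,D_i)\sim h_1$. Independently, let $C_i$ be uniform on $\mathbb Z_q$ and let $R_{A_i}\sim\mathrm{Bern}(\delta)$.
- If $s_i=0$, draw $(T_i,A_i,D_i')\sim h_0$ independently of $(U_i,U_i')$. Set
$$C_i=U_i+D_i',\qquad R_{A_i}=1\{U_i=U_i'\},\qquad D_i=1\{C_i=U_i'+1\}.$$

Finally, put $R_Y=\prod_iD_i$ and $Y\sim\mathrm{Bern}(g(T_1,\dots,T_m))$, where $0<g<1$. This law factorizes according to the graph. The coin $D_i'$ can be generated within the table for $C_i$, and $D_i$ within the table for $R_Y$.

For positivity, fix $(t_i,a_i,c_i)$ with $s_i=0$. The four choices of $D_i'\in\{0,1\}$ and $U_i'\in\{c_i-1,c_i\}$ produce all four values of $(R_{A_i},D_i)$. Each has positive probability. The case $s_i=1$ is immediate.

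**Step 3: Equality of the observed-data distributions.** Let $O_i$ record $(C_i,R_{A_i},D_i)$, together with $A_i$ if $R_{A_i}=1$ and $T_i$ if $D_i=1$. We show that its law is the same in both cases. Suppose $s_i=0$.

The event $R_{A_i}=1$ has probability $\delta$. Conditional on it, $D_i=D_i'$, and $C_i$ is uniform and independent of $(T_i,A_i,D_i)\sim h_0$. By Lemma S3(i), the law of $O_i$ on this event matches the case $s_i=1$.

Unconditionally, $(C_i,U_i')$ is uniform and independent of $(T_i,A_i,D_i')$. Thus $C_i$, $D_i$ and $T_i$ are independent, with $D_i\sim\mathrm{Bern}(\delta)$ and $T_i\sim h_1(t\mid D=1)$. The joint law of $C_i$, $D_i$ and the recorded $T_i$ therefore also matches. Subtraction gives equality on $R_{A_i}=0$.

The observed data are obtained from $(O_1,\dots,O_m)$ by a random transformation that does not depend on $s$, because $R_Y=1$ implies that every $T_i$ is included in $O_i$. Hence the observed-data distributions agree.

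Finally, $p_s(T\ne s)\le2m/q$. For large $q$, Lemma S1 supplies a function $g$ that gives the prescribed means. This proves (c). ∎

### S2.4 Theorem 4: Excluding null sets

Write $R_j=R_{B_j}$. Until the outcome is attached, omit $Y$ and $R_Y$. A *base point* is a collection of strictly positive tables for $H_s$ in which the tables of the $C_i$ and $R_j$ do not depend on $U_C$ or $U_R$.

Join two nodes among $B$, $C$ and $R(B)$ if they share an unmeasured parent. Call a nonempty set of these nodes *linked* if it is connected under this relation. Singletons are linked.

A *direction* is a signed measure obtained from the factorization at a base point as follows. Choose a linked set $L$. For every $v\in L$, replace the table of $v$ by a function $\kappa_v$ of $v$ and its measured parents that sums to zero over $v$. Every direction has total mass zero.

**Lemma S4 (Directions span).** If $s\in\mathcal S$, then at every base point the observed-data margins of the directions span all signed measures of total mass zero.

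*Proof.* Let $\psi$ be a function of the observed data that integrates to zero against every direction. It suffices to show that $\psi$ is constant. Möbius inversion over missingness patterns gives
$$\psi=\sum_{J\subseteq\{1,\dots,n\}}\psi_J(b_J,c)\prod_{j\in J}r_j.$$

Fix a reference level $0$ for each $C_i$. Let $\partial_i$ subtract from a function its value at $c_i=0$, and put $\partial_I=\prod_{i\in I}\partial_i$. We use the following observation. Suppose $\chi\not\equiv0$, and let $I$ be maximal among subsets of a given set $K$ with $\partial_I\chi\not\equiv0$. Then $\partial_I\chi$ does not depend on $c_{K\setminus I}$, and $I$ is nonempty if $\chi$ depends on $c_K$.

*Step 1: Removing interactions.* Let $J\ne\emptyset$ be maximal with $\psi_J\not\equiv0$, and put $S=\bigcup_{j\in J}S_j$. Apply the observation to $\psi_J$, with $K$ the complement of $S$. Choose $(b^*,c^*)$ at which $\partial_I\psi_J\ne0$.

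Suppose that $I\ne\emptyset$ or $|J|\ge2$. Make the replacements
$$\kappa_{R_j}=(2r_j-1)\,1\{c_{S_j}=c^*_{S_j}\},\qquad j\in J, \tag{S2}$$
$$\kappa_{C_i}=1\{b=b^*\}\big(1\{c_i=c_i^*\}-1\{c_i=0\}\big),\qquad i\in I. \tag{S3}$$
If $|J|\ge2$, distinctness of the columns gives an index $i_0\in S\setminus\bigcap_{j\in J}S_j$. In that case, also replace the table of $C_{i_0}$ as in (S3), using any level other than $c^*_{i_0}$ in place of $0$.

The replaced nodes are linked. The indicators share $U_R$, and each replaced $C_i$ has a parent $U_j$ with $j\in J$.

Now integrate $\psi$. Summing over the indicators removes every term whose index set does not contain $J$. By maximality, only $\psi_J$ remains. The replacements force $b=b^*$ and $c_S=c_S^*$. In particular, they remove the negative term at $i_0$, if present.

Summing over $c_I$ gives $\partial_I\psi_J(b_J^*,c^*)$, which does not depend on the remaining coordinates of $c$. The other factors sum to a positive number. The integral is therefore nonzero, a contradiction. Consequently,
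$$\psi=\psi_\emptyset(c)+\sum_jr_j\,\psi_j(b_j,c_{S_j}).$$

*Step 2: Removing the remaining terms.* Let $\bar\pi_j(c_{S_j})>0$ be the response probability of $R_j$ averaged over $U_j$. Put
$$\Psi(b,c)=\psi_\emptyset(c)+\sum_j\bar\pi_j(c_{S_j})\,\psi_j(b_j,c_{S_j}).$$
For a direction that replaces no indicator table, $\psi$ and $\Psi$ have the same integral. To see this for the $j$th term, sum out the other indicators and then the $C_i$ with $i\notin S_j$. Each sum is identically 0 or 1. After that, $u_j$ occurs only in its own distribution and in the table of $R_j$.

If $\Psi$ depended on $c$, the observation with $K=\{1,\dots,m\}$ would give a nonempty $I$ and a point at which $\partial_I\Psi\ne0$. The set $C_I$ is linked through $U_C$, so (S3) would give a direction with nonzero integral. Hence $\Psi$ depends only on $b$, and it is additive in the $b_j$.

Replacing the table of $B_j$ by a difference of two point masses shows that $\Psi$ does not depend on $b_j$ either. Thus $\Psi$ is constant. Only its $j$th summand can involve $b_j$, so $\psi_j$ does not depend on $b_j$.

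Finally, replace only the table of $R_j$, as in (S2). This gives $p(c^*_{S_j})\psi_j(c^*_{S_j})=0$ for every $c^*_{S_j}$. Hence all $\psi_j$ vanish, and $\psi=\Psi$ is constant. ∎

**Lemma S5 (Realizing the directions).** Let $s\in\mathcal S$, and fix a base point. After enlarging the state spaces of the unmeasured variables, there are strictly positive tables with the same law of $(B,C,R(B))$ at which the map to observed-data distributions has surjective derivative. The enlargement depends only on $m$, $n$ and the measured state spaces.

*Proof.* By Lemma S4, choose directions $\Delta_1,\dots,\Delta_d$ whose margins form a basis. Let $L_t$ and $\kappa_{tv}$ be their linked sets and replacement functions.

Choose a spanning tree of each $L_t$. For each tree edge, append an independent fair sign to a common unmeasured parent of its endpoints. At most $d(m+n)$ signs per unmeasured variable are needed, and we pad each variable to that number. Let $\sigma_{tv}$ be the product of the signs of tree $t$ that are incident to $v$. Change the table $p_v$ of each node to
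$$p_v+\sum_{t:\,v\in L_t}x_{tv}\,\sigma_{tv}\,\kappa_{tv}.$$
For small coefficients $x_{tv}$, these are strictly positive tables for $H_s$.

Expand their product and average over the signs. The product of the $\sigma_{tv}$ over a subset of $L_t$ has mean zero unless that subset is empty or is all of $L_t$. In those two cases it equals 1. The resulting law is therefore a polynomial in $z_t=\prod_{v\in L_t}x_{tv}$. Its constant term is the base law, and its linear term is $\sum_tz_t\Delta_t$.

For each $t$, set one coefficient $x_{tv}$ to zero and give the others small nonzero values. The base law is retained. The derivatives with respect to the zeroed coefficients are nonzero multiples of the $\Delta_t$. ∎

**Proof of Theorem 4.** *Step 1: Base points for (a).* Extend $\theta$ arbitrarily to all matrices. Write $B_j=(B_{ij})_i$, $C_i=(C_{ij})_j$ and $U_j=(U_{ij})_i$ as vectors of bits.

Consider the channel that flips a bit with probability $\gamma$. Apply its inverse matrix to the last coordinate of $h_0$. For small $\gamma>0$, this gives a positive law $h_0'$ whose first and last coordinates are still independent. Independently across $(i,j)$, proceed as follows.

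- If $s_{ij}=1$, draw $(B_{ij},C_{ij},D_{ij})\sim h_1$, and let $U_{ij}$ be an independent fair bit.
- If $s_{ij}=0$, draw $(B_{ij},C_{ij},U_{ij})\sim h_0'$, and obtain $D_{ij}$ by flipping $U_{ij}$ with probability $\gamma$.

Put $R_j=\prod_iD_{ij}$. By Lemma S3(ii), this defines a base point for $H_s$.

Each triple $(B_{ij},C_{ij},D_{ij})$ has law $h_{s_{ij}}$, and $B_{ij}$ is recorded only when $D_{ij}=1$. By Lemma S3(i), all these base points share an observed-data distribution. Also $p_s(B\ne s)\le2mn\delta$.

For small $\delta$, Lemma S1 gives $g(b)\in(0,1)$ with $E_{p_s}[g(B)]=\theta_s$. Perturb $g$ by less than $\epsilon/2$, keeping it in $(0,1)$, so that it is injective. For $s\in\mathcal S$, apply Lemma S5 and then Lemma S2. We obtain strictly positive tables for every $H_s$ that generate one distribution $P_0\in\mathcal O$.

*Step 2: Including the outcome in the derivative.* The following are coordinates on $\mathcal O$:

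- the observed-data distribution of the auxiliaries;
- $g(b)=E[Y\mid b,M=1]$ and $p(b,c,M=1)$;
- for each value $r\ne1$ of $R(B)$, the table $p(y,b_{\mathrm{obs}},c,r,R_Y=1)$.

Reparametrize the table of $R_Y$ by $\xi(b,c,r)=p(b,c,r,R_Y=1)$. This is a smooth invertible change of parameters. The first group of coordinates depends only on the auxiliary tables, and has surjective derivative by Lemma S5. The second group is $(g,\xi(\cdot,\cdot,1))$.

For each $(b_{\mathrm{obs}},c,r)$, the third group consists of the vector
$$\sum_{b_{\mathrm{mis}}}\xi(b,c,r)\,\big(1-g(b),\,g(b)\big).$$
Since $g$ is injective, this is a surjective linear function of the corresponding entries of $\xi$. Thus, for every $s\in\mathcal S$, the map from all tables to $\mathcal O$ is a submersion at the constructed point.

*Step 3: Avoiding the null sets.* By the submersion theorem, there are local coordinates in which this map is a projection onto a neighborhood $\mathcal V_s$ of $P_0$. By Fubini's theorem, for almost every $P\in\mathcal V_s$, the fiber over $P$ contains a point outside $\mathcal E_s$.

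Take $\mathcal V=\bigcap_{s\in\mathcal S}\mathcal V_s$. Formula (3) is continuous, so after shrinking $\mathcal V$ each mean stays within $\epsilon$ of $\theta_s$. This proves (a).

*Step 4: Binary variables.* For (b), use the base point at which all auxiliaries and their indicators are independent fair coins, together with any injective $g$ taking values in $(0,1)$. Lemmas S5 and S2 and Steps 2–3 again give $\mathcal V$.

The expressions (3) are rational functions of the coordinates on $\mathcal O$. Suppose $s_{ij}\ne s'_{ij}$. Consider the observed-data distribution in which $(B_j,C_i,R_j)\sim h_1$, the other auxiliaries and indicators are independent fair coins, and $g$ is a nonconstant function of $b_j$ alone. One of the two expressions averages $g$ over $h_1(t)$, and the other over $h_1(t\mid D=1)$. They differ there.

The rational functions are therefore pairwise non-identical, so they are pairwise distinct almost everywhere in $\mathcal V$. ∎
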